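# Nash Convergence of the Softmax Policy Gradient Flow with One Linear Hidden Layer in Generic Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees that the unregularized softmax policy gradient reaches a Nash policy of a Markov potential game (MPG) treat the logits as a table. We ask whether they survive when the state representation is learned. We consider exact gradient flow, one-hot states, and bias-free networks with all layers trained.

Our main result concerns one linear hidden layer whose width is at least the number of states plus the number of actions, minus one. In a generic MPG, from almost every initialization, the policies converge to a strict Nash policy. In particular, a single agent reaches the optimal policy. The Nash-gap is asymptotic to an explicit constant divided by $t\log t$, against $\Omega(1/t)$ for a table, and the price of anarchy (POA) bound for smooth games follows. The proof uses a recent non-oscillation theorem of Do, Jentzen and Kuckuck. At the same width, it also gives neural collapse in the unconstrained features model from every full-rank initialization.

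The restriction on depth is sharp. With two or more hidden layers, linear or ReLU, and three or more actions, there are games in which a deterministic non-Nash policy attracts an open set of initializations. With many actions, its POA can be arbitrarily close to zero. With two actions per agent, a generic MPG has no such limit at any depth.

## 1 Introduction

Markov potential games (MPGs) are the main class of multi-agent problems in which independent policy gradient has convergence guarantees (Leonardos et al., 2022; Zhang et al., 2021). They include cooperative Markov games and single-agent Markov decision processes. For softmax policies, the basic guarantee says that gradient ascent on a table of logits reaches a Nash policy, provided that it converges (Agarwal et al., 2021; Chen et al., 2022; Zhang et al., 2022). This is delicate because the gradient vanishes at every deterministic policy. The proofs rely on a special property of tables: the logit of an action with positive advantage can only increase.

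Chen et al. (2022) also trained networks on one-hot states. They observed faster convergence and a better price of anarchy (POA) than with tabular policy gradient, but their convergence theorems cover only tables. In a network, updates made for one state can push down a good action in another, so the tabular argument fails. Nor can one linearize around the initialization, since the weights must diverge for a policy to become deterministic.

We answer the convergence question for gradient flow on bias-free networks with one linear hidden layer. Section 3 shows that, given enough width, almost every trajectory in a generic MPG converges to a strict Nash policy (Theorem 3.5). The proof shows that the hidden layer forces all unplayed actions to lose probability at the same rate. This determines the limiting direction of the gradient, and the signs of that direction are exactly the Nash conditions. The same argument gives the exact asymptotic rate (Theorem 3.6).

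Section 4 derives the POA bound and shows that a second hidden layer can destroy it. A deeper network can commit to one action before it has learned to distinguish the states, and then never learn to distinguish them (Theorem 4.2). This failure requires at least three actions (Theorem 4.3).

### 1.1 Related work

**Tabular softmax policy gradient.** Agarwal et al. (2021) proved asymptotic optimality for a single agent, and Mei et al. (2020) proved upper and lower bounds of order $1/t$. In MPGs, Chen et al. (2022) proved Nash convergence assuming that the iterates converge. Zhang et al. (2022) proved it assuming isolated stationary policies.

**Policy gradient with function approximation.** For fixed linear features in bandits, Mei et al. (2023) and Lin et al. (2025) gave conditions on the features for global convergence. Wang et al. (2020) analyzed wide networks near their initialization, with an error that depends on the width. Agazzi and Lu (2021) proved optimality of limits at infinite width with entropy regularization. We know of no earlier theorem giving exact convergence of the plain policy gradient flow with a trained hidden layer of finite width, from almost every initialization.

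**Implicit bias and neural collapse.** Under the cross-entropy loss, our network is the unconstrained features model of neural collapse (Papyan et al., 2020). Ji et al. (2022) related its limit directions to KKT points of a margin problem, and Thrampoulidis et al. (2022) described the global solutions for step-imbalanced classes. Garrod et al. (2025) proved convergence to neural collapse from Hadamard initializations and noted that the general question was open. Garrod et al. (2026) studied the effect of depth in this model. Zhou et al. (2025) observed an analogous "action collapse" in policy networks.

Chizat and Bach (2020) used convergence of the normalized gradient to certify a maximal margin. We adapt this idea in the first step of our key lemma. A first-order certificate does not suffice here, because a good action can tie with bad ones to leading order. The second step excludes this.

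**POA bounds.** Roughgarden (2015) introduced smoothness for normal-form games. Chen et al. (2022) extended it to Markov games and asked for POA bounds for dynamics other than best response.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_j$ for the $j$-th singular value. Positive constants $c,C$ may change from line to line.

**Markov game.** There are $N$ agents and $n$ states. Agent $i$ has $k_i\ge2$ actions and reward $r^i$. The discount factor is $\gamma\in[0,1)$ and the initial distribution is $\mu$. For a stationary product policy $\pi$, let $V^i_\pi$ be agent $i$'s value from $\mu$. Let $A^i_\pi(s,a)$ be the advantage of its own action $a$, averaged over the other agents' actions, and let $d^\pi(s)=\sum_t\gamma^t\Pr^\pi(s_t=s)$. The following standard assumption holds throughout.

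**Assumption 2.1.** $d^\pi(s)>0$ for all $\pi$ and $s$.

The performance difference lemma states that
$$V^i_{\bar\pi^i,\pi^{-i}}-V^i_\pi=\sum_s d^{\bar\pi^i,\pi^{-i}}(s)\sum_a\bar\pi^i(a|s)A^i_\pi(s,a).\tag{1}$$

**Markov potential game.**

**Definition 2.2 (MPG).** The game is an MPG if there is a reward $\phi$ whose value $\Phi(\pi)$ satisfies $V^i_{\bar\pi^i,\pi^{-i}}-V^i_\pi=\Phi(\bar\pi^i,\pi^{-i})-\Phi(\pi)$ for all $i,\bar\pi^i,\pi$.

The function $\Phi$ is rational and has no poles on the policy set. Define $k_i\times n$ matrices
$$\omega^i_{as}(\pi)=-d^\pi(s)A^i_\pi(s,a),\qquad G^i_{as}(\pi)=-\pi^i(a|s)\,\omega^i_{as}(\pi).\tag{2}$$
By (1), the differential of $\Phi$ along the policy set is $-\omega$. The matrix $G^i$ is the gradient of both $V^i$ and $\Phi$ in agent $i$'s logits (Chen et al., 2022, Lemma 3.1). Its columns sum to zero.

**Nash policy.** Let $\text{Nash-gap}(\pi)=\max_{i,\bar\pi^i}(V^i_{\bar\pi^i,\pi^{-i}}-V^i_\pi)$. A policy is *Nash* if its gap is zero. It is *critical* if $G(\pi)=0$, and *tie-free* if every action of probability zero has nonzero advantage. A deterministic tie-free Nash policy is *strict*. The *face* of $\pi$ is the set of policies with the same supports.

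**Definition 2.3 (Regular MPG).** An MPG is *regular* if every critical policy is tie-free and the Hessian of $\Phi$ along its face is nonsingular there.

The Hessian condition is vacuous at deterministic policies. As in normal-form potential games (Swenson et al., 2020), regularity is generic.

**Lemma 2.4 (Regular games are generic, proof in Appendix A).** *Fix an MPG. For almost every function $\xi$ of the state and joint action, the rewards $r^i+\xi$ define a regular MPG.*

**Neural softmax policies.** Each agent has its own network of depth $L$ and width $m$. Dropping the agent index, its logit matrix is
$$Z=W_Lf(W_{L-1}\cdots f(W_1)),\qquad W_1\in\mathbb R^{m\times n},\quad W_L\in\mathbb R^{k\times m}.$$
The policy at $s$ is the softmax of column $s$. The entrywise activation $f$ is the identity (a *linear* network), ReLU, or leaky ReLU. The case $L=1$ is a table. With $F(\theta)=\Phi(\pi_\theta)$, independent policy gradient flow is
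$$\dot\theta^i=\nabla_{\theta^i}V^i_{\pi_\theta}=\nabla_{\theta^i}F(\theta).\tag{3}$$
For nonsmooth $f$, a trajectory is a locally absolutely continuous curve whose velocity lies, for almost all $t$, in the convex hull of the backpropagation gradients.

For a linear network, let $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$. Then
$$\dot W_l=W_{>l}^\top GW_{<l}^\top,\qquad W_lW_l^\top-W_{l+1}^\top W_{l+1}\ \text{ is constant}\tag{4}$$
(Arora et al., 2018; Du et al., 2018). Solutions exist for all time because $\int|\dot\theta|^2dt\le\max\Phi-\min\Phi$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$. *Centering*, which replaces $W_L$ by $\Pi W_L$, changes neither the policy nor (4).

We use the following recent result.

**Theorem 2.5 (Non-oscillation; Do et al., 2026, Theorem 1.1).** *Let $F\in C^1(\mathbb R^p)$ and $\mathcal D\subseteq\mathbb R^p$ be definable in an o-minimal structure. If $\dot\theta=\nabla F(\theta)$ on $[0,\infty)$, then $\{t:\theta_t\in\mathcal D\}$ is a finite union of intervals. The trajectory need not be bounded.*

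The real field with exponentiation is o-minimal (Wilkie, 1996). A bounded function without a limit crosses some level infinitely often, so every bounded definable function converges along the trajectory. For linear networks, it follows that
$$\pi_t\ \text{ and }\ G^i_t/\|G^i_t\|\ \text{ converge as }t\to\infty,\tag{5}$$
where $0/0=0$. We use Theorem 2.5 only to obtain these two limits.

## 3 Convergence of the softmax policy gradient with one hidden layer in MPGs

In this section the networks are linear and $L=2$. For one agent, put $W=\Pi W_2$ and $U=W_1$, so that the centered logits are $Z=WU$. Define
$$X=\begin{pmatrix}W\\U^\top\end{pmatrix},\qquad \widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad\text{so that}\qquad\dot X=\widehat GX.\tag{6}$$
An initialization has *full rank* if, for every agent, $X$ maps $\mathbb R^m$ onto $\mathbf 1^\perp\oplus\mathbb R^n$. If $m\ge n+\max_ik_i-1$, almost every initialization has full rank.

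### 3.1 Asymptotic convergence of the policy gradient dynamics

The first lemma bounds the Jacobian through the conservation law, as in Min et al. (2021) and Zhang and Peyré (2026).

**Lemma 3.1 (Convergence to a critical policy).** *From a full-rank initialization, the Jacobian $J_t$ of the uncentered logits satisfies $J_tJ_t^\top\succeq cI$ for all $t$, and $\pi_t$ converges to a critical policy.*

*Proof.* By full rank, $\ker W(0)$ contains an $n$-dimensional subspace on which $U(0)^\top$ is injective. For $x$ in this subspace, (4) gives
$$|U(t)^\top x|^2=|W(t)x|^2+|U(0)^\top x|^2\ge c|x|^2.$$
Hence $U^\top U\succeq cI$ at all times. The $W_2$-component of $J^\top H$ is $HU^\top$, so $|J^\top H|^2\ge c|H|^2$. Therefore $\int|G|^2dt<\infty$, and the limit policy given by (5) is critical. ∎

**Lemma 3.2 (Randomized limits are exceptional, proof in Appendix B).** *In a regular MPG, the full-rank initializations with a nondeterministic limit policy form a null set.*

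It remains to exclude deterministic limits that are not Nash. Fix an agent and an action $a^*_s$ for each state. The *margins* of a $k\times n$ matrix $D$ are $q_{as}(D)=D_{a^*_ss}-D_{as}$ for $a\ne a^*_s$. We abbreviate $q_{as}=q_{as}(Z)$. If the columns of $H$ sum to zero, then
$$\langle H,D\rangle=-\sum_s\sum_{a\ne a^*_s}H_{as}\,q_{as}(D).\tag{7}$$
Let $Y$ have columns $\Pi e_{a^*_s}$, so that all its margins equal one. From its compact singular value decomposition $Y=\sum_{j\le r}\varsigma_ju_jv_j^\top$, define
$$B=\sum_{j\le r}u_jv_j^\top,\qquad M_*=\begin{pmatrix}(YY^\top)^{1/2}&Y\\Y^\top&(Y^\top Y)^{1/2}\end{pmatrix}.$$
Thrampoulidis et al. (2022) found the following sign pattern for step-imbalanced labels. We need it for all labels, including those that leave some actions unused.

**Lemma 3.3 (Signs of the polar factor).** *$B_{as}<0$ whenever $a\ne a^*_s$.*

*Proof.* The matrix $B$ is a positive multiple of $\int_0^\infty(YY^\top+\lambda^2I)^{-1}Y\,d\lambda$. We have $YY^\top=\Pi\operatorname{diag}(n_a)\Pi$, where $n_a$ counts the states with $a^*_s=a$. Column $s$ of the integrand is therefore a vector $x\perp\mathbf 1$ such that, for some scalar $\kappa$,
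$$(n_a+\lambda^2)x_a=\mathbb 1[a=a^*_s]-\kappa\quad\text{for all }a.$$
Since $\sum_ax_a=0$, we have $\kappa>0$. Thus $x_a<0$ for $a\ne a^*_s$. ∎

The next lemma is the core of the argument. It assumes nothing about the signs of $G$.

**Lemma 3.4 (Rigidity of the gradient direction, proof in Appendix C).** *Let $X$ solve (6) from a full-rank initialization, where $G$ is continuous and has zero column sums. Suppose that $G/\|G\|$ converges, and that $q_{as}\to\infty$ and $|G_{as}|\asymp e^{-q_{as}}$ for all $a\ne a^*_s$. Then, with $\Lambda=\log(1/\|G\|)$,*
$$G/\|G\|\to B,\qquad Z=\Lambda Y+O(1),\qquad XX^\top/\Lambda\to M_*.$$

**Theorem 3.5 (Nash convergence with one hidden layer).** *Consider a regular MPG and linear networks with $L=2$ and $m\ge n+\max_ik_i-1$. From almost every initialization, the policies generated by (3) converge to a strict Nash policy. If $N=1$, they converge to the optimal policy from every full-rank initialization.*

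*Proof.* By Lemmas 3.1 and 3.2, for almost every initialization $\pi_t$ converges to a deterministic policy $\pi_*$. It is tie-free by regularity. For each agent and each $a\ne a^*_s$, (2) gives
$$G_{as}=-(1+o(1))\,\omega_{as}(\pi_*)\,e^{-q_{as}},\qquad\omega_{as}(\pi_*)\ne0.\tag{8}$$
By (5), Lemma 3.4 applies. By Lemma 3.3, $G_{as}<0$ for all large $t$. So every unplayed action has negative advantage at $\pi_*$, and $\pi_*$ is strict Nash by (1).

If $N=1$, then (1) shows that $\Phi$ is constant on the face of any critical policy. Regularity then forces every critical policy to be deterministic, so Lemma 3.2 is not needed. ∎

### 3.2 Limiting geometry and convergence rate

**Theorem 3.6 (Action collapse and exact rate, proof in Appendix D).** *Suppose that a full-rank trajectory converges to a strict Nash policy, as in Theorem 3.5. Then, for every agent,*
$$Z^i_t=\log(t\log t)\,Y^i+O(1),\qquad X^i_tX_t^{i\top}/\log t\to M^i_*,$$
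*and*
$$\text{Nash-gap}(\pi_t)\sim\frac{\max_i\|Y^i\|_*}{2\,t\log t}.$$
*By contrast, every tabular trajectory that converges to a strict Nash policy has $\text{Nash-gap}(\pi_t)\ge(1-o(1))\,n/(2t)$.*

Thus, after rescaling, states with the same equilibrium action have the same hidden representation. The constant in the rate depends only on how many states use each action. Since $\|Y^i\|_*\le\sqrt{nk_i}$, the gap is eventually smaller than the tabular one by a factor of order at least $\sqrt{n/\max_ik_i}\,\log t$. A constant change of learning rate can absorb the square root, but not the logarithm.

For large enough width, Lemma 3.4 also answers the question noted by Garrod et al. (2025).

**Corollary 3.7 (Neural collapse).** *Train $W_2$ and $W_1$ by gradient flow on the cross-entropy loss of $W_2W_1$, with $n$ samples and arbitrary labels $a^*_s$ among $k$ classes. If $m\ge n+k-1$, then from every full-rank initialization $XX^\top/|X|^2\to M_*/\operatorname{tr}M_*$. For balanced classes, this is the simplex equiangular tight frame.*

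*Proof.* Here $G_{as}=\mathbb 1[a=a^*_s]-\pi(a|s)$. The proof of Lemma 3.1 gives $\int|G|^2dt<\infty$, so the monotone loss tends to zero. Hence $q_{as}\to\infty$ and $|G_{as}|\sim e^{-q_{as}}$. The loss is definable, so (5) holds and Lemma 3.4 applies. For balanced classes, $YY^\top$ is a multiple of $\Pi$. ∎

## 4 The price of anarchy and the depth of the network

Let $V_\pi=\sum_iV^i_\pi$ and assume $\max_\pi V_\pi>0$. Following Chen et al. (2022), the POA of $\pi$ is $V_\pi/\max_{\bar\pi}V_{\bar\pi}$. An $(\alpha,\beta)$-smooth game, with $\alpha,\beta\ge0$, satisfies
$$\sum_iV^i_{\bar\pi^i,\pi^{-i}}\ge\alpha V_{\bar\pi}-\beta V_\pi\quad\text{for all }\pi,\bar\pi.$$

### 4.1 POA bound with one hidden layer

**Corollary 4.1 (POA bound).** *In the setting of Theorem 3.5, suppose that the MPG is $(\alpha,\beta)$-smooth. From almost every initialization, the POA of $\pi_t$ is at least $\frac{\alpha}{1+\beta}-O\big(\frac1{t\log t}\big)$.*

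*Proof.* For a welfare maximizer $\bar\pi$, smoothness gives $V_{\pi_t}+N\cdot\text{Nash-gap}(\pi_t)\ge\alpha V_{\bar\pi}-\beta V_{\pi_t}$. Apply Theorem 3.6. ∎

### 4.2 Non-Nash attractors with two or more hidden layers

A single-agent game is $(1,0)$-smooth, so its Nash policies have POA one. In our examples there is one agent, and the initial state and every next state are uniform. The discount factor then only rescales time.

The *door game* has $n$ states and actions $0,1,\dots,n$. The safe action $0$ pays $\varepsilon$. Door $a\ge1$ pays $1$ in state $a$ and $0$ elsewhere. The *safe policy* always plays $0$, and its POA is $\varepsilon$.

**Theorem 4.2 (Deeper networks can be trapped, proof in Appendix E).** *Let $L\ge3$.*

1. *For every $k\ge3$, there is a regular single-agent game with $k$ actions in which a suboptimal deterministic policy attracts a nonempty open set of initializations. This holds at every width, for linear, ReLU and leaky ReLU networks.*
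2. *Let $\varepsilon\in(0,1)$, let $n$ be large enough in terms of $L$ and $\varepsilon$, and let $m\ge n$. In the door game, a linear network converges to the safe policy whenever, initially, $W_1,\dots,W_{L-1}$ have orthonormal columns and $W_L$ is sufficiently small. For ReLU and leaky ReLU networks, the safe policy attracts a nonempty open set. Both statements persist under small perturbations of the rewards, so they also hold in regular games.*

The network in part 2 can represent any logit matrix, so the failure is one of optimization. If the layers have norm $\rho$, then $\dot\rho\asymp\rho^{L-1}|G|$ near the safe policy. The total remaining gradient is therefore $\int|G|\,dt\asymp\int\rho^{1-L}d\rho$, which is finite exactly when $L\ge3$.

### 4.3 Two actions at any depth

**Theorem 4.3 (No deterministic traps with two actions, proof in Appendix F).** *Consider an MPG in which every agent has two actions. Let the networks be linear, ReLU or leaky ReLU, of any common depth $L\ge2$ and any width. If a trajectory of (3) converges to a deterministic tie-free policy, then that policy is strict Nash.*

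Theorem 4.3 does not assert that a deterministic limit exists. Together with Theorems 3.5 and 4.2, it gives a classification for linear networks with $L\ge2$, $k$ actions per agent, and width at least $n+k-1$. A deterministic non-Nash policy attracts a set of positive measure in some regular MPG **if and only if $L\ge3$ and $k\ge3$**.

## 5 Conclusion and discussion

In regular MPGs, one sufficiently wide linear hidden layer preserves the Nash convergence of the softmax policy gradient flow from almost every initialization. It also preserves the POA bound and improves the asymptotic rate. With a second hidden layer and three or more actions, Nash convergence and the POA bound can both fail, even for a single agent with exact gradients.

**Future work.** (i) Our results concern gradient flow on bias-free networks with one-hot states. Discrete or sampled updates would need a substitute for (4) and (5). (ii) Global convergence with a nonlinear hidden layer remains open, as does the case of non-regular games. (iii) The rate in Theorem 3.6 is asymptotic, and we do not bound the time at which it takes effect.

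## Appendix A. Proof of Lemma 2.4

The perturbed game has potential $\phi+\xi$. Fix a face, and fix a supported action $b=b^i_s$ for each pair $(i,s)$. Consider the map
$$(\pi,\xi)\mapsto\big(\omega^i_{bs}(\pi)-\omega^i_{as}(\pi)\big)_{i,s,\,a\ne b}.$$
It is affine in $\xi$, and we claim that it is onto for each fixed $\pi$. Take $\xi(s,a^1,\dots,a^N)=\sum_i\xi^i(s,a^i)$, where $\xi^i(s,\cdot)$ has mean zero under $\pi^i(\cdot|s)$. This leaves all state values under $\pi$ unchanged and adds $\xi^i$ to $A^i_\pi$. Since $d^\pi>0$, the claim follows.

By the parametric Sard theorem, for almost every $\xi$, zero is a regular value on the face of every subfamily of these coordinates. The coordinates with $a$ supported form the gradient of $\Phi$ along the face. Their common zeros are its critical policies, so the Hessian is nonsingular there. Adding one unsupported action gives more equations than the dimension of the face, so that system has no solution. Hence the critical policies are tie-free. There are finitely many faces. ∎

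## Appendix B. Proof of Lemma 3.2

Consider a full-rank trajectory whose limit $\pi_*$ is critical and nondeterministic.

**Step 1: decay estimates.** Near $\pi_*$ we have $|\pi-\pi_*|\le C|G(\pi)|$. Indeed, since $\pi_*$ is tie-free, the mass outside its supports is $O(|G|)$. The entries of $\omega$ on its supports are also $O(|G|)$. Moving the outside mass onto the supports gives a point of the face with face gradient $O(|G|)$. By nonsingularity of the Hessian, that point is within $O(|G|)$ of $\pi_*$.

Put $\ell=\Phi(\pi_*)-\Phi(\pi_t)\ge0$. By Lemma 3.1, for large $t$,
$$\ell\le C|\pi_t-\pi_*|\le C|G|\le C|\dot\theta|.$$
Since $\dot\ell=-|\dot\theta|^2$, we get $\ell=O(1/t)$. Cauchy–Schwarz on dyadic intervals then gives $|\theta_t|=O(\log t)$.

The second and third derivatives of $F$ are $O((1+|\theta|)^3)$. Hence $|\dot\theta|$ changes by at most a constant factor on $[t,t+\log^{-3}t]$. Comparing with $\ell(t)$ gives $|\dot\theta_t|^2=O(t^{-1}\log^3t)$.

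**Step 2: a spectral gap.** By (1), $\Phi$ is unchanged when one agent moves away from $\pi_*$ within the face. So the face Hessian has zero trace, as in Kleinberg et al. (2009). Being nonsingular, it has a positive eigenvalue.

The Hessian $H(\pi)$ of $\Phi$ in the logits extends smoothly to all policies. Its quadratic form at $\pi_*$ in direction $z$ is the second derivative of $\Phi$ along the curve $\pi_h\propto\pi_*e^{hz}$. These curves realize every tangent direction of the face, so $H(\pi_*)$ has a positive eigenvalue. Since $\|J_t\|=O(\log t)$, Step 1 gives
$$\nabla^2F(\theta_t)=J_t^\top H(\pi_t)J_t+O(|G|)=J_t^\top H(\pi_*)J_t+o(1).$$
The nonzero eigenvalues of $J^\top HJ$ are those of $(JJ^\top)^{1/2}H(JJ^\top)^{1/2}$. By Lemma 3.1 and Ostrowski's theorem on congruences, they are the nonzero eigenvalues of $H$ multiplied by factors of at least $c$.

Thus there is a rational $\kappa>0$ such that, for every large integer $T$, the following holds for all $t\ge T$:

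$(\ast)$ $\ |\theta_t|\le t^{1/100}$, $\ |\dot\theta_t|\le t^{-2/5}$, and $\nabla^2F(\theta_t)$ has an eigenvalue of at least $5\kappa$ and none in $(\kappa,5\kappa)$.

**Step 3: a null set.** Fix $\kappa$, and let $T$ be large in terms of $\kappa$. Let $\Omega$ be the closed set of points $\theta_T$ whose trajectories satisfy $(\ast)$. We use a log-convexity argument in the style of Agmon and Nirenberg (1967). For two distinct such trajectories, put
$$\delta=\theta'-\theta,\qquad\bar H=\int_0^1\nabla^2F(\theta+u\delta)\,du,\qquad R=\frac{\delta^\top\bar H\delta}{|\delta|^2}.$$
Then $\dot\delta=\bar H\delta$, and
$$\dot R=\frac{2|(\bar H-R)\delta|^2+\delta^\top\dot{\bar H}\delta}{|\delta|^2}.$$
Whenever $R\ge3\kappa$, we have $3\kappa|\delta|\le|\dot\delta|\le2t^{-2/5}$. The bound on third derivatives then gives $\|\bar H-\nabla^2F(\theta)\|\le\kappa$ and $\|\dot{\bar H}\|\le\kappa^2$. So $\bar H$ has no eigenvalue in $(2\kappa,4\kappa)$, and $\dot R\ge\kappa^2$ when $R=3\kappa$.

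If $R(T)>3\kappa$, then $R>3\kappa$ forever and $|\delta|$ grows exponentially, contradicting the bound on $|\delta|$. Hence $R(T)\le3\kappa$ for every pair of points in $\Omega$. At any $\theta\in\Omega$, however, $R(T)>3\kappa$ for all $\theta'$ in a small open cone with vertex $\theta$ around a top eigenvector of $\nabla^2F(\theta)$. So $\Omega$ contains none of its Lebesgue density points and is null.

The time-$T$ flow map is a local diffeomorphism, so the preimage of $\Omega$ is null. A countable union over $\kappa$ and $T$ completes the proof. ∎

## Appendix C. Proof of Lemma 3.4

### C.1 Asymptotically constant linear systems

The following statement is of classical Perron type. We include a proof.

**Lemma C.1.** *Let $X'(\tau)=S(\tau)X(\tau)$, where $X(0)$ is onto and $S(\tau)$ converges to a symmetric matrix $\bar S$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $XX^\top$, with orthonormal eigenvectors $x_j$. Then $\log\nu_j/(2\tau)\to\lambda_j$ and $(\bar S-\lambda_j)x_j\to0$.*

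*Proof.* Let $P$ project onto the top eigenspace of $\bar S$. We first show that
$$\tau^{-1}\log|X|\to\lambda_1,\qquad|(I-P)X|=o(|X|).\tag{9}$$
This is clear if $P=I$. Otherwise, let $g>0$ be the gap below $\lambda_1$. For a vector solution $x$, the ratio $h=|(I-P)x|/|Px|$ satisfies
$$h'\le-gh+\|S-\bar S\|(1+h)^2.$$
If $h<1$ at a sufficiently late time $\tau_0$, then $h\to0$, and so $(\log|x|)'\to\lambda_1$. The vectors with $h<1$ contain a basis. Hence there is a fundamental matrix $\Psi$ whose columns all have these two properties. We have $X=\Psi Q$ with $Q$ constant and onto. Thus $|X|\asymp|\Psi|$ and $|(I-P)X|\le C|(I-P)\Psi|$, which proves (9).

Now apply (9) to the exterior power $\wedge^jX$. It is onto, and its limiting generator is symmetric with top eigenvalue $\lambda_1+\dots+\lambda_j$. This gives $\log(\nu_1\cdots\nu_j)/(2\tau)\to\lambda_1+\dots+\lambda_j$, and hence the first claim.

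If $\lambda_j>\lambda_{j+1}$, the top eigenspace of that generator is a line, and (9) shows that $x_1\wedge\dots\wedge x_j$ approaches it. So $\operatorname{span}(x_1,\dots,x_j)$ converges to the span of the top $j$ eigenvectors of $\bar S$. Applying this at every gap gives the second claim. ∎

### C.2 The leading order

Let $\bar G=\lim G/\|G\|$, $D=Z-\Lambda Y$ and $M=XX^\top$. Note that $\Lambda\to\infty$. The margins of $D$ are
$$q_{as}-\Lambda=\log(\|G\|/|G_{as}|)+O(1).$$
They are bounded below, and they are bounded wherever $\bar G_{as}\ne0$. A matrix with zero column sums is determined by its margins. So (7) and Lemma 3.3 give
$$\langle\bar G,D\rangle=O(1),\qquad\langle B,D\rangle\ge c|D|-O(1).\tag{10}$$

Change time to $\tau=\int\|G\|\,dt$. Since $X$ is unbounded, $\tau\to\infty$. Lemma C.1 applies on $\mathbf 1^\perp\oplus\mathbb R^n$, with $\bar S=\widehat{\bar G}$ and $\lambda_1=1$. It gives $2\langle\bar G,Z\rangle=\langle\bar S,M\rangle=(1-o(1))\operatorname{tr}M$. Using (10) and $\widehat B\preceq I$, we obtain
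$$(1-o(1))\operatorname{tr}M=2\Lambda\langle\bar G,Y\rangle+O(1)\le2\Lambda\|Y\|_*+O(1),$$
$$\operatorname{tr}M\ge\langle\widehat B,M\rangle=2\langle B,Z\rangle\ge2\Lambda\|Y\|_*+2c|D|-O(1).$$
Comparing the two lines shows that
$$\operatorname{tr}M=O(\Lambda),\quad|D|=o(\Lambda),\quad\langle I-\widehat B,M\rangle=o(\Lambda),\quad\langle\bar G,Y\rangle=\|Y\|_*.\tag{11}$$

Let $\mathcal K=\ker(I-\widehat B)=\operatorname{span}\{(u_j,v_j):j\le r\}$. By (11), every limit point of $M/\Lambda$ is positive semidefinite, has range in $\mathcal K$, and has off-diagonal block $Y$. The only such matrix is $M_*$. Thus $M/\Lambda\to M_*$. In particular, $\operatorname{span}(x_1,\dots,x_r)\to\mathcal K$ and $\nu_{r+1}=o(\Lambda)$.

Since $\|\bar G\|=1$, the last identity in (11) forces $\bar Gv_j=u_j$ and $\bar G^\top u_j=v_j$. So $E=\bar G-B$ satisfies $Ev_j=0$ and $E^\top u_j=0$ for $j\le r$. By (10),
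$$\langle E,Z\rangle=\langle E,D\rangle\le O(1)-c|D|.\tag{12}$$

### C.3 The next order

Suppose that $E\ne0$. Then $\lambda_{r+1}=\|E\|>0$, so $\nu:=\nu_{r+1}\to\infty$ by Lemma C.1. Split $M=\sum_j\nu_jx_jx_j^\top$ into the terms with $j\le r$ and those with $j>r$. Let $Z=Z'+Z''$ be the corresponding split of its off-diagonal block. Then $\operatorname{rank}Z'\le r$ and $|Z''|=O(\nu)$.

Take $j>r$ with $\lambda_j=\|E\|$. Any limit point of $x_j$ is an eigenvector of $\bar S$ with this eigenvalue, and is orthogonal to $\mathcal K$. It is also orthogonal to the vectors $(u_l,-v_l)$, which have eigenvalue $-1$. So $\widehat B$ annihilates it, and $x_j^\top\widehat Ex_j\to\|E\|$. Every other $j>r$ has $\nu_j=o(\nu)$. Therefore
$$2\langle E,Z''\rangle=\sum_{j>r}\nu_j\,x_j^\top\widehat Ex_j\ge(\|E\|-o(1))\,\nu.$$

Next, $Z'=\Lambda Y+R$, where $R=D-Z''=o(\Lambda)$. Use blocks given by the column and row spaces of $Y$ and their orthogonal complements. The $r\times r$ block $Z'_{11}$ is invertible, with inverse $O(1/\Lambda)$. Since $\operatorname{rank}Z'\le r$,
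$$Z'_{22}=R_{21}(Z'_{11})^{-1}R_{12}=O(|R|^2/\Lambda)=o(|D|+\nu).$$
The matrix $E$ is supported on this block, so $\langle E,Z'\rangle=o(|D|+\nu)$. Substituting both estimates into (12) gives
$$c|D|+\tfrac12\|E\|\,\nu\le O(1)+o(|D|+\nu).$$
This contradicts $\nu\to\infty$. Hence $\bar G=B$, and (10) now gives $D=O(1)$. ∎

## Appendix D. Proof of Theorem 3.6

Fix an agent and put
$$\ell_s=\sum_{a\ne a^*_s}\omega_{as}(\pi_*)e^{-q_{as}},\qquad\ell=\sum_s\ell_s.$$
By strictness, $\pi^i_*$ is a best response to $\pi_t^{-i}$ for large $t$. Applying (1) at $(\pi^i_*,\pi^{-i}_t)$ shows that the agent's gap is $(1+o(1))\ell$.

By (7), (8) and Lemma 3.4, $\ell\sim\langle G,Y\rangle\sim\|G\|\,\|Y\|_*$. Lemma 3.4 also gives
$$\dot Z=WW^\top G+GU^\top U=2\Lambda\|G\|\,(Y+o(1)).$$
So every margin satisfies $\dot q_{as}\sim2\Lambda\|G\|$, and
$$\dot\ell\sim-\frac{2\,\ell^2\log(1/\ell)}{\|Y\|_*}.$$
The derivative of $1/(\ell\log(1/\ell))$ therefore tends to $2/\|Y\|_*$. It follows that $\ell\sim\|Y\|_*/(2t\log t)$ and $\Lambda=\log(t\log t)+O(1)$. Substituting into Lemma 3.4 gives the claims about $Z$ and $X$.

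For a table, $\dot q_{as}=G_{a^*_ss}-G_{as}\le(2+o(1))\ell_s$. Hence $\frac{d}{dt}(1/\ell_s)\le2+o(1)$. Summing over the states gives $\ell\ge(1-o(1))\,n/(2t)$. ∎

## Appendix E. Proof of Theorem 4.2

Take $\gamma=0$ and actions $0,1,\dots,K$, where $K=k-1\ge2$. Center $W_L$, and let $\omega$ and $Y$ refer to the safe policy. Then $Y=|Y|uv^\top$, where $u=\Pi e_0/|\Pi e_0|$ and $v=\mathbf 1/\sqrt n$.

### E.1 A trapping region

Decompose the margins as
$$q_{as}=\Lambda+x_a+y_s+z_{as}\qquad(1\le a\le K),$$
where $x$ and $y$ have mean zero, and $z$ has zero row and column means. The four terms correspond to the blocks $(u,v)$, $(u^\perp,v)$, $(u,v^\perp)$ and $(u^\perp,v^\perp)$ of $Z$. The last block has spectral norm $\|z\|$. For positive $\delta_1,\delta_2,\eta$, let $\mathcal B$ be the compact set defined by
$$\max x-\min x\le\delta_1,\qquad\max y-\min y\le\delta_2,\qquad\|z\|\le\eta.$$
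Put $p_{as}=\omega_{as}e^{-x_a-y_s-z_{as}}$. Denote its row means, column means and overall mean by $\bar p_{a\cdot}$, $\bar p_{\cdot s}$ and $\bar p$. We use the following condition, which is open in $\omega$ and invariant under positive scaling.

**(T)** Everywhere on $\mathcal B$:
- $\bar p>0$;
- $\bar p_{a\cdot}<\bar p_{b\cdot}$ whenever $x_a-x_b=\delta_1$;
- $\bar p_{\cdot s}<\bar p_{\cdot s'}$ whenever $y_s-y_{s'}=\delta_2$.

**Lemma E.1.** *Assume (T), and fix $L\ge3$, $m$ and $C_0>0$. Write $\rho=\|W_1\|$. For large enough $\rho_0$, the linear flow converges to the safe policy from every point of the open set where*
$$\|W_lW_l^\top-W_{l+1}^\top W_{l+1}\|<C_0,\qquad\sigma_2(W_l)<C_0,\qquad\prod_l\sigma_2(W_l)<\eta/2,$$
$$(x,y,z)\in\operatorname{int}\mathcal B,\qquad\Lambda>0,\qquad\rho>\rho_0.$$
*The same $\rho_0$ works for all nearby rewards. For each $l<L$, there is a constant unit vector $\bar u_l$ such that $W_l\cdots W_1=\rho^l(\bar u_lv^\top+o(1))$ along the trajectory. Here $o(1)$ tends to zero as $\rho_0\to\infty$, uniformly in time.*

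*Proof.* Consider the maximal time interval on which the hypotheses hold with the two bounds on $\sigma_2$ relaxed to $2C_0$ and $3\eta/4$. All estimates below are uniform on this interval and locally uniform in the rewards.

*Alignment.* We argue as in Ji and Telgarsky (2019). Split off the top singular pair of each layer as $W_l=\rho_lu_lv_l^\top+N_l$, so that $\|N_l\|=O(1)$. By (4), Weyl's inequality and the Davis–Kahan theorem, with suitable signs,
$$\rho_l^2=\rho^2+O(1),\qquad v_{l+1}=u_l+O(\rho^{-2}).$$
Thus $Z=\rho^L(u_Lv_1^\top+o(1))$. Also $Z=\Lambda Y+O(1)$. Hence $\Lambda|Y|\sim\rho^L$, and we may take $u_L=u+o(1)$ and $v_1=v+o(1)$. Since $\Lambda$ is large, $G_{as}=-e^{-\Lambda}(p_{as}+o(1))$ for $a\ge1$. By (7) and (T),
$$\dot\rho=\rho^{L-1}\big(u^\top Gv+o(e^{-\Lambda})\big)\ge c\rho^{L-1}e^{-\Lambda}.\tag{13}$$

*Row and column terms.* From (4),
$$\dot Z=\sum_lW_{>l}W_{>l}^\top GW_{<l}^\top W_{<l}=\rho^{2L-2}\big(uu^\top G+Gvv^\top+(L-2)uu^\top Gvv^\top+o(e^{-\Lambda})\big).$$
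Up to the common positive factor $\rho^{2L-2}e^{-\Lambda}$, this gives
$$\dot x_a=\bar p_{a\cdot}-\bar p+o(1),\qquad\dot y_s=(K+1)(\bar p_{\cdot s}-\bar p)+o(1).$$
By (T) and compactness, the constraints on $x$ and $y$ never become tight.

*The remaining singular values.* Let $P_l=I-u_lu_l^\top$ and $Q_l=I-v_lv_l^\top$. Then $W_{l+1}P_l=N_{l+1}P_l+O(1/\rho)=O(1)$. Since $N_{l+1}=P_{l+1}N_{l+1}$, also $W_{l+2}W_{l+1}P_l=O(1)$. Together with the transposed argument, this yields
$$\|W_{>l}P_l\|=O(\rho^{(L-l-2)_+}),\qquad\|Q_lW_{<l}\|=O(\rho^{(l-3)_+}).$$
Because $L\ge3$, the two exponents sum to at most $L-3$. So, for almost every $t$,
$$\Big|\frac d{dt}\sigma_2(W_l)\Big|\le\|P_l\dot W_lQ_l\|\le C\rho^{L-3}e^{-\Lambda}\le C\dot\rho/\rho^2.$$
Each $\sigma_2(W_l)$ therefore changes by $O(1/\rho_0)$ in total, and the relaxed bounds never become tight.

*The interaction term.* We have $\sigma_1(Z)\sigma_2(Z)\le\prod_l\rho_l\sigma_2(W_l)$, so $\sigma_2(Z)\le3\eta/4+o(1)$. The best rank-one approximation of $Z$ equals $\Lambda Y+O(1)$. As in Appendix C.3, its $(u^\perp,v^\perp)$ block is $O(1/\Lambda)$. Hence $\|z\|\le3\eta/4+o(1)<\eta$.

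Thus the interval is infinite. If $\rho$ stayed bounded, then so would $\Lambda$, contradicting (13). So $\Lambda\to\infty$, and the policy converges to the safe policy.

Finally, for $l<L$ we have $\|P_l\dot W_l\|\le C\rho^{L-2}e^{-\Lambda}$ and $\|P_lW_l\|=O(1)$. Differentiating the top eigenvector of $W_lW_l^\top$ gives
$$|\dot u_l|\le C\rho^{-2}\,\big|P_l(\dot W_lW_l^\top+W_l\dot W_l^\top)u_l\big|\le C\rho^{L-3}e^{-\Lambda}\le C\dot\rho/\rho^2.$$
So $u_l$ moves by $O(1/\rho_0)$ in total, which proves the last claim. ∎

**Consequence for all three activations.** Let $w=\mathbf 1/\sqrt m$. For large $\rho$, consider the point
$$W_1=\rho wv^\top,\qquad W_l=\rho ww^\top\ \ (1<l<L),\qquad W_L=\rho uw^\top.$$
It satisfies the hypotheses of Lemma E.1. From a neighborhood of this point, all hidden preactivations of the linear trajectory stay strictly positive, by the last claim of the lemma. The ReLU and leaky ReLU trajectories therefore coincide with the linear one. So (T) implies that the safe policy attracts a nonempty open set, at every width.

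### E.2 Proof of part 1

Let the safe action pay $3/4$. Let every other action pay $1/2$, except that in state $1$, action $1$ pays $1$ and action $2$ pays $0$. The safe policy is suboptimal. Up to scale, $\omega_{11}=-1$, $\omega_{21}=3$, and all other entries with $a\ge1$ equal $1$. Take $\delta_1=1/20$, $\delta_2=1$ and $\eta=1/80$.

Each column of $\omega$ has mean $1$ and mean absolute value at most $2$. On $\mathcal B$ we have $|x_a+z_{as}|\le1/16$, so $e^{y_s}\bar p_{\cdot s}\in[0.8,1.2]$. This gives the first and third conditions of (T). For the rows,
$$e^{x_a}\bar p_{a\cdot}=\frac1n\sum_se^{-y_s-z_{as}}+O(1/n).$$
The ratio of any two of these numbers is at most $e^{2\eta}(1+O(1/n))$, which is less than $e^{\delta_1}$ for large $n$. So (T) holds. By Lemma 2.4, a small perturbation makes the game regular while preserving (T) and suboptimality. ∎

### E.3 Proof of part 2

In the door game, up to scale, $\omega_{as}=1-\mathbb 1[a=s]/\varepsilon$. Take $\delta_1=\delta_2=1$ and $\eta=1/4$. The row estimate of Appendix E.2 now applies to both rows and columns, with error $O(1/(\varepsilon n))$. So (T) holds for large $n$, which proves the claim for ReLU and leaky ReLU networks.

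For the linear network, first suppose that $W_L(0)=0$. Orthogonal changes of the hidden bases preserve the flow. We may therefore assume that $W_1(0)=\binom I0$ and $W_l(0)=I$ for $1<l<L$. The last $m-n$ hidden coordinates then never change, and we omit them.

The dynamics decouple into two modes, as in Saxe et al. (2014). Let $P=I-vv^\top$, and let $E=\binom0P$ be $P$ with a zero row added for the safe action. The game is invariant under simultaneous permutations of doors and states, so the solution has the form
$$W_l=h_1vv^\top+h_2P\ \ (l<L),\qquad W_L=b_1uv^\top+b_2E,\qquad G=g_1uv^\top+g_2E.$$
Equation (4) becomes $\dot b_j=g_jh_j^{L-1}$, with $h_j^2=1+b_j^2$. Equivalently,
$$\frac d{dt}\psi(b_j)=g_j,\qquad\psi(b)=\int_0^b(1+x^2)^{-(L-1)/2}dx.$$
Since $L\ge3$, we have $\psi<2$.

Put $\zeta=b_2h_2^{L-1}$. Let $\pi_0$, $\pi_+$ and $\pi_-$ be the probabilities of the safe action, the right door, and each wrong door. Then $\pi_+=e^\zeta\pi_-$, the value is $V=\varepsilon\pi_0+\pi_+$, and
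$$g_1=\frac{\sqrt{n+1}}n\,\pi_0(\varepsilon-V),\qquad g_2=\frac{\pi_+(1-V)+\pi_-V}n.$$
Assume $\varepsilon n\ge4$. As long as $b_1\ge0$ and $0\le\zeta\le\log2$, we have $\pi_0\ge\pi_-\ge\pi_+/2$. It follows that
$$\pi_0\ge\frac1{n+2},\qquad\varepsilon-V=\varepsilon(1-\pi_0)-\pi_+\ge\frac{\varepsilon n\pi_+}4,\qquad0<g_2\le\frac{\pi_+}n\le\frac{8g_1}{\varepsilon\sqrt n}.$$
So both $b_j$ increase, and $\psi(b_2)\le16/(\varepsilon\sqrt n)$. For $n$ large in terms of $L$ and $\varepsilon$, this forces $\zeta<1/10$. The inequalities therefore hold for all time. Moreover $b_1\to\infty$, since otherwise $g_1$ would stay bounded away from zero.

At large times, $x=y=0$ and $\|z\|=\prod_l\sigma_2(W_l)=\zeta<\eta/2$. The trajectory thus enters the open set of Lemma E.1 with $C_0=2$. The orthonormal initializations form a compact set. By continuous dependence, the same holds for all of them when $W_L(0)$ is small and the rewards are slightly perturbed. ∎

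## Appendix F. Proof of Theorem 4.3

We use two standard facts (Du et al., 2018; Lyu and Li, 2020). First, $\frac d{dt}F(\theta_t)=|\dot\theta|^2$ almost everywhere, because an absolutely continuous preactivation has derivative zero almost everywhere on its zero set. Second, Euler's identity holds in each layer, because $f(x)=f'(x)x$ for any choice of slope at zero.

Index the pairs $(i,s)$ by $j$. Let $q_j\to\infty$ be the margin of the limiting action, and let $\omega_j\ne0$ be the entry of $\omega(\pi_*)$ for the other action. Put $w_j=W^i_1e_s$ and $\rho=|\theta|$, so that $\rho\to\infty$. Euler's identity gives
$$\langle w_j,\dot w_j\rangle=h_j,\qquad\rho\dot\rho=L\sum_jh_j,\qquad h_j:=\langle G^ie_s,Z^ie_s\rangle\sim\omega_jq_je^{-q_j}.$$

Suppose that $\mathcal J=\{j:\omega_j<0\}$ is nonempty. For $j\in\mathcal J$, the norm $|w_j|$ eventually decreases, so it is bounded. Therefore
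$$q_j\le C\rho^{L-1},\qquad|h_j|\le C|\dot\theta|\qquad(j\in\mathcal J).\tag{14}$$
For large $t$, it follows that
$$L\sum_j|h_j|=\rho\dot\rho+2L\sum_{j\in\mathcal J}|h_j|\le(\rho+C)|\dot\theta|.$$

Let $\ell=\Phi(\pi_*)-\Phi(\pi_t)$. It is positive, since it tends to zero and, by (14), eventually decreases strictly. Put $b=\sum_j|\omega_j|e^{-q_j}$. Taylor expansion at $\pi_*$ gives $\ell\le(1+o(1))b$. Also $q_j\ge\log(1/b)-O(1)$ for all $j$. Hence
$$\sum_j|h_j|\ge(1-o(1))\,b\log(1/b)\ge(1-o(1))\,\ell\log(1/\ell).$$
Combining the last two displays, for almost all large $t$,
$$-\dot\ell=|\dot\theta|^2\ge|\dot\rho|\,|\dot\theta|\ge\Big(L-\frac12\Big)\,\ell\log(1/\ell)\,\frac{|\dot\rho|}\rho.$$
Integrating, as in Lyu and Li (2020), gives $\log(1/\ell)\ge c\rho^{L-1/2}$.

By (14), any $j\in\mathcal J$ then has $q_j=o(\log(1/\ell))$. Consequently $-\dot\ell\ge ch_j^2\ge\ell^{1/2}$ for almost all large $t$. This forces $\ell$ to vanish in finite time, a contradiction. So every $\omega_j$ is positive, and $\pi_*$ is strict Nash. ∎
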